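# Finite and infinite conditional expected length of post-selection confidence intervals under log-concave errors

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Expected length of confidence sets in the truncated log-concave case
3. Inference after selection by the lasso
4. Conclusion

References

Appendix A: Abstract

# 1 Introduction

Regression models are often chosen and fitted on the same observations, and classical confidence intervals then lose their nominal coverage. Berk et al. (2013) repair this by guarding against all selection rules at once. Lee et al. (2016) condition instead on the outcome of the lasso, either on the selected model or on the model together with the signs of the estimates. Under normal errors they obtain exact conditional coverage in both cases.

Kivaranovic (2017) stated a dichotomy between the two kinds of conditioning. The conditional expected length is infinite given the model and the signs (Theorem 3.25 there), and finite given the model alone (Theorem 3.26 there). The second statement needs a qualification, because the truncation set on which it rests omits the constraints imposed by the unselected variables. Kivaranovic and Leeb (2021) characterized when the exact interval given the model has infinite expected length, and found this to be typical in simulations. Randomized selection removes the problem (Kivaranovic and Leeb, 2024). Hoff and Tokdar (2025) proved that every exact interval for the mean of the largest of several normal observations has infinite expected length.

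The closest earlier work is Ota (2026, Theorem 3.5 and Section H.6), which treats the lasso with normal errors and a Gaussian design. There, exact coverage given the model forces infinite expected length, but coverage of at least the nominal level allows finite expected length. If the sign of the target is conditioned on as well, even the weaker requirement forces infinite expected length. Thus the dichotomy is correct for intervals whose coverage is at least nominal.

All of these results assume normal errors. For other errors, coverage has been studied asymptotically (Tian and Taylor, 2017), but we know of no criterion for finite expected length. This paper gives such criteria. They hold at each sample size, for an arbitrary mean vector and a known error distribution, and coverage is required to be at least nominal. With $n$ observations and $p$ regressors in general position, the results are as follows.

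- **An integral test (Theorem 3.3).** Let the error density be proportional to $e^{-V}$, where $V$ is convex and grows like $v(\|x\|)$ in all directions (Assumption 2.1). If $\int^\infty t/v(t)\,dt<\infty$, an explicit interval has finite expected length, even given the signs. If the integral diverges, and the design has rank $n$ or $V$ is strongly convex, then every confidence set that is valid given the model and the signs has infinite expected length.
- **Conditioning on model and signs (Theorem 3.4).** For independent errors with density proportional to $e^{-|t|^q/q}$, we settle every $q>1$ and all $n,p$, for almost every design. For example, if $2p\le n$, infinite expected length is unavoidable only at $q=2$.
- **Conditioning on the model (Theorem 3.5).** For the same errors we settle every $q>3/2$, again for almost every design. If $3/2<q<2$, $p=n$ and the selected model is not the full one, then dropping the signs does not help: every valid confidence set still has infinite expected length.

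The conclusions for $q=2$ are those of Ota (2026), and the contribution of this paper is the non-normal case. Two tools are borrowed. The lower bounds use the identity of Ghosh (1961) and Pratt (1961). Integration by parts with the distance to the boundary as a weight comes from score matching for truncated densities (Liu et al., 2022; Yu et al., 2022).

Section 2 treats a fixed truncation set. Section 3 applies the results to the lasso, and Section 4 lists what remains open.

# 2 Expected length of confidence sets in the truncated log-concave case

## 2.1 The truncated log-concave distribution

Let $Y=\mu+\varepsilon$, where $\mu\in\mathbb R^n$ is unknown and $\varepsilon$ has density $f\propto e^{-V}$. The Euclidean norm is $\|\cdot\|$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the parameters $t$, $\tau$ and $T$ that tend to infinity below.

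**Assumption 2.1.** *The function $V:\mathbb R^n\to[0,\infty)$ is convex. There are a constant $A\ge1$ and a convex function $v:[0,\infty)\to[0,\infty)$, with $v(0)=0$ and not identically zero, such that*
$$v(\|x\|/A)\le V(x)\le v(A\|x\|)\quad\text{for all }x\in\mathbb R^n. \tag{2.1}$$

The assumption holds with $A=n$ if $V(x)=\sum_i v(|x_i|)$. It therefore covers independent errors with any common symmetric, positive, log-concave density. It is preserved by invertible linear maps, so it also covers every nonsingular centered normal distribution.

The function $\omega(t)=v(t)/t$ is nondecreasing, and it is positive for large $t$. The central condition of this paper is
$$\int^{\infty}\frac{dt}{\omega(t)}<\infty. \tag{2.2}$$
Since $V(x)\ge c\|x\|-C$, all moments of $Y$ are finite, and linearly independent linear forms in $Y$ have a bounded joint density.

The truncation set $S$ is a nonempty finite union of open convex polyhedra. We write $\mathbb P_\mu(\cdot\mid S)$ and $\mathbb E_\mu(\cdot\mid S)$ for probability and expectation given $Y\in S$. The target is $\eta'\mu$ for a fixed $\eta\ne0$. A confidence set $\mathcal C(y)\subseteq\mathbb R$ is assumed to have a measurable graph, and its length $|\mathcal C(y)|$ is its Lebesgue measure. It is *valid* at level $1-\alpha$ if
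$$\mathbb P_\mu(\eta'\mu\in\mathcal C(Y)\mid S)\ge1-\alpha\quad\text{for all }\mu\in\mathbb R^n.$$

**Definition 2.2.** *The set $S$ is of finite type if, for every $\alpha\in(0,1)$, some valid interval satisfies $\mathbb E_\mu(|\mathcal C(Y)|\mid S)<\infty$ for all $\mu$. It is of infinite type if, for every $\alpha\in(0,1)$, every valid confidence set satisfies $\mathbb E_\mu(|\mathcal C(Y)|\mid S)=\infty$ for all $\mu$.*

## 2.2 Confidence sets with conditional coverage

Let $\delta(y)=\min\{1,\operatorname{dist}(y,S^c)\}$, and for $y\in S$ set
$$\rho(y)=A\sup\big(\{1\}\cup\{t>0:\delta(y)\,\omega(t)\le A(n+1)/\alpha\}\big).$$

**Lemma 2.3.** *For every $\mu$, we have $\mathbb P_\mu(\|Y-\mu\|\le\rho(Y)\mid S)\ge1-\alpha$. Moreover, $\mathbb P_\mu(\rho(Y)>At\mid S)\le C/\omega(t)$ for large $t$, where $C$ may depend on $\mu$.*

*Proof.* Let $\phi(x)=x/\max(1,\|x\|)$, so that $\|\phi\|\le1$ and $\operatorname{div}\phi\le n$. The vector field $\delta(\mu+x)f(x)\phi(x)$ is locally Lipschitz, and its outward flux through each sphere about the origin is nonnegative. The divergence theorem gives
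$$\int_{\|x\|<R}\delta\,\phi'\nabla V\,f\,dx\le\int_{\|x\|<R}(\phi'\nabla\delta+\delta\operatorname{div}\phi)f\,dx\le(n+1)\,\mathbb P_\mu(Y\in S).$$
In the last step we used that $\|\nabla\delta\|\le1$ and that $\nabla\delta=0$ almost everywhere outside $S$.

By convexity, $x'\nabla V(x)\ge V(x)\ge v(\|x\|/A)$. Letting $R\to\infty$ yields
$$\mathbb E_\mu\big(\delta(Y)\,\omega(\|\varepsilon\|/A)\,1_{\{\|\varepsilon\|>1\}}\mid S\big)\le A(n+1).$$
The first claim follows from Markov's inequality.

The boundary of $S$ lies in finitely many hyperplanes, so $\mathbb P_\mu(\delta(Y)\le u\mid S)\le Cu$ for all $u>0$. For large $t$, the event $\rho(Y)>At$ implies $\delta(Y)\le A(n+1)/(\alpha\omega(t))$. This proves the second claim. $\square$

The next lemma is the source of all our lower bounds.

**Lemma 2.4.** *Suppose that for each $\alpha\in(0,1)$ there are a ball $B$, a half-line $\Theta$ and a measurable function $\kappa>0$ with $\int_\Theta d\theta/\kappa(\theta)=\infty$ such that the following holds. For each $\theta\in\Theta$, some mixture $\Pi_\theta$ of the laws $\mathbb P_\mu(\cdot\mid S)$ with $\eta'\mu=\theta$ satisfies $\Pi_\theta(B)\ge(1+\alpha)/2$ and has density at most $\kappa(\theta)$ on $B$. Then $S$ is of infinite type.*

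*Proof.* If $\mathcal C$ is valid, the set $\{y\in B\cap S:\theta\in\mathcal C(y)\}$ has $\Pi_\theta$-probability at least $(1-\alpha)/2$. Its volume is therefore at least $(1-\alpha)/(2\kappa(\theta))$. For any fixed $\mu$, the density of $\mathbb P_\mu(\cdot\mid S)$ is bounded away from zero on $B\cap S$. By Tonelli's theorem,
$$\mathbb E_\mu(|\mathcal C(Y)|\mid S)=\int_{\mathbb R}\mathbb P_\mu(\theta\in\mathcal C(Y)\mid S)\,d\theta\ge c\int_\Theta\frac{d\theta}{\kappa(\theta)}=\infty.\qquad\square$$

## 2.3 Conditional expected length when the truncation set is a polyhedron

We call $V$ strongly convex if $V(x)-m\|x\|^2$ is convex for some $m>0$.

**Lemma 2.5.** *Let $\|\eta\|=1$, and let $S\subseteq\{\eta'y>a\}$ be an open convex polyhedron with a facet in $\{\eta'y=a\}$. Suppose that $S$ contains no line or that $V$ is strongly convex. Then for each $\alpha\in(0,1)$ there is a ball $B$ with the following property. For all large $t$, some mixture of the laws $\mathbb P_\mu(\cdot\mid S)$ with $\eta'\mu=a-t$ gives $B$ probability at least $(1+\alpha)/2$ and has density at most $C\omega(Ct)$ on $B$.*

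The proof is given in Section 2.5.

**Theorem 2.6.** *Let Assumption 2.1 hold.*

*(i) If (2.2) holds, then every truncation set is of finite type. The interval with endpoints $\eta'Y\pm\|\eta\|\rho(Y)$ is valid and has finite conditional expected length.*

*(ii) Suppose that (2.2) fails and that $S$ is an open convex polyhedron with a facet orthogonal to $\eta$. If $S$ contains no line or $V$ is strongly convex, then $S$ is of infinite type.*

*Proof.* For (i), integrate the tail bound in Lemma 2.3. For (ii), multiply $\eta$ by a suitable nonzero constant and combine Lemmas 2.4 and 2.5. $\square$

## 2.4 Conditional expected length under exponential power errors

In this section and in Sections 2.6 and 2.7, let
$$V(x)=\sum_{i=1}^n|x_i|^q/q,\qquad 1<q<2. \tag{2.3}$$
Condition (2.2) then fails. Set $\psi(t)=\operatorname{sign}(t)|t|^{q-1}$ and $\chi=\psi^{-1}$. Both functions act on vectors coordinatewise, so that $\nabla V=\psi$.

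We first consider polyhedra that contain lines. Let $p<n$, let $u_1,\dots,u_p$ be linearly independent, and let $M\subseteq\{1,\dots,p\}$. Consider
$$S=\{y:u_k'y\in J_k,\ k=1,\dots,p\}, \tag{2.4}$$
where $J_k$ is an open half-line bounded from below if $k\in M$, and a nonempty bounded open interval otherwise.

Call a nonzero vector $g=\sum_kc_ku_k$ *admissible* if $c_k\ge0$ for all $k\in M$ and at least $n-p$ coordinates of $g$ vanish. The *index* $d$ of $S$ is the smallest number of nonzero coefficients $c_k$ in an admissible vector. If there is no admissible vector, $d=\infty$.

**Lemma 2.7.** *Let $V$ and $S$ be as in (2.3) and (2.4).*

*(i) If $d(q-1)>1$, then $S$ is of finite type.*

*(ii) Let $d(q-1)\le1$, and let $g$ be admissible with $d$ nonzero coefficients. Let $Z$ be a set of $n-p$ coordinates with $g_Z=0$. If $h\mapsto(u_1'h,\dots,u_p'h,h_Z)$ is invertible and $\eta'\chi(g)\ne0$, then $S$ is of infinite type.*

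Next, let $S$ be a disjoint union of finitely many open convex polyhedra different from $\mathbb R^n$, which we call cells. A facet of a cell is *outer* if all of $S$ lies on one side of the hyperplane containing that facet.

**Lemma 2.8.** *Let $V$ be as in (2.3) with $3/2<q<2$. If $S$ has no outer facet, then $S$ is of finite type.*

These two lemmas are proved in Sections 2.6 and 2.7.

## 2.5 Proof of Lemma 2.5

*Step 1: a confining function.* Suppose first that $S$ contains no line. Its closure is then the sum of a polytope and a pointed cone, so there is a vector $\gamma$ with $\gamma'y\ge c\|y\|-C$ on $S$. Scale $\gamma$ down until $|\gamma'x|\le V(x)/2+C$ for all $x$, and set $\Gamma(h)=\gamma'h$. If instead $V-m\|\cdot\|^2$ is convex, set $\gamma=0$ and $\Gamma(h)=m\|h\|^2$.

Choose a point $y^*$ in the relative interior of the facet. Choose $r\in(0,1)$ such that $S$ agrees with $\{\eta'y>a\}$ within distance $2r$ of $y^*$. Define
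$$F=\{z:\eta'z=a,\ \|z-y^*\|<r\},\qquad H_R=\{h:\eta'h>0,\ \|h\|<R\}.$$
Uniformly in $z\in F$, we have $z+H_r\subseteq S$, and $\Gamma(h)\ge c\|h\|-C$ whenever $z+h\in S$.

*Step 2: the parameters.* Let $x_t$ minimize the coercive function $V(x)-\gamma'x$ subject to $\eta'x=t$. Then $\gamma+\tau_t\eta$ is a subgradient of $V$ at $x_t$ for some $\tau_t\in\mathbb R$. Comparing $x_t$ with the origin shows that, for large $t$,
$$t\tau_t\ge V(x_t)-\gamma'x_t\ge V(x_t)/2-C>0.$$
Comparing $x_t$ with $t\eta$ gives $V(x_t)\le3v(At)+C<v(4At)$ for large $t$. Hence $\|x_t\|\le4A^2t$.

Set
$$\varphi_t(h)=V(x_t+h)-V(x_t)-\Gamma(h).$$
In both cases of Step 1, $\varphi_t$ is convex, $\varphi_t(0)=0$, and $\tau_t\eta$ is a subgradient of $\varphi_t$ at $0$. Therefore $\varphi_t$ is nonnegative and nondecreasing along each ray from the origin into $\{\eta'h>0\}$. With $N(R)=\int_{H_R}e^{-\varphi_t}$, a change of scale gives
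$$N(R)\le(R/r)^nN(r)\quad\text{for }R\ge r. \tag{2.5}$$

For $z\in F$, take $\mu=z-x_t$, so that $\eta'\mu=a-t$. The conditional density at $z+h\in S$ is proportional to $e^{-\varphi_t(h)-\Gamma(h)}$, and the normalizing constant is at least $cN(r)$. Thus
$$\text{the conditional density at }z+h\text{ is at most }\ Ce^{-c\|h\|}\,e^{-\varphi_t(h)}/N(r). \tag{2.6}$$

*Step 3: the ball.* By (2.5) and (2.6), for every integer $R\ge1$,
$$\mathbb P_\mu(\|Y-z\|\ge R\mid S)\le C\sum_{k\ge R}e^{-ck}(k+1)^n.$$
Fix $R$ so that the right side is at most $(1-\alpha)/2$. Let $B$ be the open ball of radius $R+1$ about $y^*$. Mix the laws by drawing $z$ from the uniform distribution $\pi$ on $F$, which is a point mass if $n=1$. The mixture gives $B$ probability at least $(1+\alpha)/2$.

*Step 4: the density.* On the ball of radius $2T$ about the origin, $0\le V\le v(2AT)$. By convexity, $V$ is Lipschitz with constant $v(2AT)/T$ on the ball of radius $T$. Take $T=5A^2t$. It follows that, for large $t$, the function $\varphi_t$ is Lipschitz on $H_{R+3}$ with a constant $L_t=C\omega(10A^3t)\ge1$.

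For $y\in B\cap S$, $z\in F$ and $0<u<1/L_t$, we therefore have
$$e^{-\varphi_t(y-z)}\le e^{1-\varphi_t(y-z+u\eta)}.$$
The map $(z,u)\mapsto y-z+u\eta$ is an isometry into $H_{R+3}$. Integrating over $z$ and $u$ and using (2.5), we obtain
$$\int_Fe^{-\varphi_t(y-z)}\,\pi(dz)\le CL_tN(R+3)\le CL_tN(r).$$
By (2.6), the mixture has density at most $CL_t$ on $B$. $\square$

## 2.6 Proof of Lemma 2.7

We need three auxiliary results. Throughout, we use the inequality $|\psi(t)-\psi(t')|\le2|t-t'|^{q-1}$.

**Lemma 2.9.** *Let $a,b>0$, and let $\Lambda:S\to(0,\infty]$ be measurable with $\mathbb E_\mu(\Lambda(Y)^{-1/a}\mid S)<\infty$ for all $\mu$. Suppose that*
$$\mathbb P_\mu\big(\|Y\|\le T^b,\ \Lambda(Y)>T^{-a}\mid S\big)\to0\quad\text{as }T=\|\mu\|_\infty\to\infty. \tag{2.7}$$
*Then $S$ is of finite type.*

*Proof.* Choose $T_0$ such that the probability in (2.7) is at most $\alpha$ whenever $T>T_0$. The interval
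$$\big\{\theta:|\theta|\le\|\eta\|_1\max\big(T_0,\|Y\|^{1/b},\Lambda(Y)^{-1/a}\big)\big\}$$
is valid and has finite conditional expected length. $\square$

For $T=\|\mu\|_\infty\ge1$, set $\nu=\psi(-\mu/T)$. Then $\|\nu\|_\infty=1$ and
$$\|\nabla V(y-\mu)-T^{q-1}\nu\|\le C\|y\|^{q-1}. \tag{2.8}$$

**Lemma 2.10.** *Let $K$ be a closed convex cone with $\operatorname{dist}(\nu,K)\ge\epsilon>0$, and let $b>0$ and $0<\Delta\le1$. Let $G\subseteq S\cap\{\|y\|\le T^b\}$ be measurable. Suppose that $G+\Delta h\subseteq S$ for every unit vector $h$ satisfying $g'h\ge0$ for all $g\in K$. Then*
$$\mathbb P_\mu(G\mid S)\le\exp\{-\Delta(\epsilon T^{q-1}-CT^{b(q-1)})\}.$$

*Proof.* Let $h$ be the unit vector pointing from $\nu$ to its projection on $K$. Then $g'h\ge0$ on $K$ and $\nu'h\le-\epsilon$. By (2.8), the shift by $\Delta h$ multiplies the density at each point of $G$ by at least the reciprocal of the stated bound. The shifted set has conditional probability at most one. $\square$

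For vectors $z,g,\gamma$ and for $\tau\ge1$, set $x_\tau=\chi(\tau g+\gamma)$ and $\mu_\tau=z-x_\tau$. Under $\mu_\tau$, the density at $z+h$ is proportional to
$$\exp\{-\tau g'h-\gamma'h-D_\tau(h)\},\qquad D_\tau(h)=V(x_\tau+h)-V(x_\tau)-\psi(x_\tau)'h. \tag{2.9}$$
Convexity and the Hölder continuity of $\psi$ give $0\le D_\tau(h)\le C\|h\|^q$.

**Lemma 2.11.** *Suppose that $\eta'\chi(g)\ne0$. Suppose also that the laws $\mathbb P_{\mu_\tau}(\cdot\mid S)$, for large $\tau$, form a tight family and have densities bounded by $C\tau^d$, where $d(q-1)\le1$. Then $S$ is of infinite type.*

*Proof.* The function
$$\eta'\mu_\tau=\eta'z-\tau^{1/(q-1)}\eta'\chi(g+\gamma/\tau)$$
is continuous in $\tau$, and $\eta'\chi(g+\gamma/\tau)$ has a nonzero limit. Hence every $\theta$ in some half-line equals $\eta'\mu_\tau$ for a large $\tau\le C|\theta|^{q-1}$. Apply Lemma 2.4 with $\kappa(\theta)=C|\theta|^{d(q-1)}$. $\square$

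*Proof of Lemma 2.7 (i).* We may assume that $\|u_k\|=1$ for all $k$. Let $\delta_k(y)$ be the distance from $u_k'y$ to the complement of $J_k$. Let $\Lambda(y)$ be the $d$-th smallest of these distances, with $\Lambda=\infty$ if $d=\infty$.

Choose $a\in(1/d,q-1)$ and $b=(2-q)/5$. If $d$ is finite, then $\mathbb P_\mu(\Lambda(Y)\le u\mid S)\le Cu^d$. Thus the moment condition of Lemma 2.9 holds, and it remains to verify (2.7).

For $I\subseteq\{1,\dots,p\}$, let
$$K_I=\Big\{\sum_{k\in I}c_ku_k:\ c_k\ge0\text{ for }k\in I\cap M\Big\}.$$
Consider the compact set of vectors with maximum norm one and at least $n-p$ zero coordinates. By the definition of $d$, it is disjoint from every $K_I$ with $|I|<d$. Let $2\epsilon>0$ be its distance from the union of these cones. Fix $\epsilon_1\in(0,1)$ with $\sqrt n\,\epsilon_1^{q-1}\le\epsilon$. There are two cases.

*First case: at least $n-p$ coordinates satisfy $|\mu_i|<\epsilon_1T$.* Then $\operatorname{dist}(\nu,K_I)\ge\epsilon$ whenever $|I|<d$. Set $\Delta=T^{-a}$. The event in (2.7) is the union, over $|I|<d$, of the sets
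$$G_I=\big\{y\in S:\|y\|\le T^b,\ \{k:\delta_k(y)\le\Delta\}=I\big\}.$$
Let $h$ be a unit vector with $g'h\ge0$ on $K_I$. Then $u_k'h\ge0$ for $k\in I\cap M$, and $u_k'h=0$ for $k\in I\setminus M$. Hence $G_I+\Delta h\subseteq S$. Since $a<q-1$ and $b<1$, Lemma 2.10 shows that $\mathbb P_\mu(G_I\mid S)\to0$.

*Second case: at least $p+1$ coordinates satisfy $|\mu_i|\ge\epsilon_1T$.* Some unit vector $h$ supported on these coordinates is orthogonal to $u_1,\dots,u_p$. The set $S$ is invariant under translation along $h$. Let $G=S\cap\{\|y\|\le T^b\}$, and let $h_k=3kT^bh$ for integers $1\le k\le T^b$.

On the support of $h$, the second derivative of $|t|^q/q$ is at most $CT^{q-2}$ along all of these shifts. Therefore, for $y\in G$, $x=y-\mu$ and large $T$,
$$V(x+h_k)+V(x-h_k)-2V(x)\le CT^{4b+q-2}\le2.$$
It follows that $f(x+h_k)+f(x-h_k)\ge2e^{-1}f(x)$. The sets $G\pm h_k$ are disjoint subsets of $S$, so $\mathbb P_\mu(G\mid S)\le CT^{-b}\to0$. $\square$

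*Proof of Lemma 2.7 (ii).* Write $g=\sum_kc_ku_k$. After changing the sign of $u_k$ for some $k\notin M$, we may assume that all $c_k\ge0$. Choose $z$ such that $u_k'z$ is the left endpoint of $J_k$ for every $k$, and take $\gamma=\sum_ku_k$ in (2.9). We use $\xi_k=u_k'h$ and $h_Z$ as coordinates of $h$. The function in (2.9) becomes
$$\exp\Big\{-\sum_k(1+\tau c_k)\xi_k-D_\tau(h)\Big\}.$$

For $i\in Z$, the $i$-th coordinate of $x_\tau$ does not depend on $\tau$. Since $D_\tau$ is a sum of nonnegative coordinatewise terms and $q>1$, we have $D_\tau(h)\ge\|h_Z\|_1-C$.

Integrating over $0<\xi_k<c/(1+\tau c_k)$ and $\|h_Z\|_\infty<1$ shows that the normalizing constant is at least $c\prod_k(1+\tau c_k)^{-1}$. The conditional density is therefore at most
$$Ce^{-\|h_Z\|_1}\prod_{k=1}^p(1+\tau c_k)\,e^{-(1+\tau c_k)\xi_k}\,1_{\{\xi_k>0\}}.$$
This gives tightness and the bound $C\tau^d$. Lemma 2.11 completes the proof. $\square$

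## 2.7 Proof of Lemma 2.8

Describe each cell by inequalities $\ell'y>\beta$ with $\|\ell\|=1$, one for each facet. For $y\in S$, let $\Lambda(y)$ be the second smallest slack $\ell'y-\beta$ among the inequalities of its cell. If the cell has only one facet, set $\Lambda(y)=\infty$.

Two facets of a cell either have linearly independent normals, or their slacks add up to a positive constant. Hence $\mathbb P_\mu(\Lambda(Y)\le u\mid S)\le Cu^2$.

Fix $0<b<(q-3/2)/3$ and set $a=q-1-3b$. Then $a>1/2$, so the moment condition of Lemma 2.9 holds. Also $b<1/6$, which implies
$$T^{b(q-1)}=o(T^{q-1-2b}). \tag{2.10}$$

The event in (2.7) is covered by finitely many sets $G$, one for each cell and each inequality $\ell'y>\beta$ of that cell. The set $G$ consists of the points of the cell with $\|y\|\le T^b$ at which all other slacks exceed $\Delta=T^{-a}$. Let $K=\{t\ell:t\ge0\}$.

*First case: $\operatorname{dist}(\nu,K)\ge T^{-2b}$.* Lemma 2.10 and (2.10) give $\mathbb P_\mu(G\mid S)\le\exp(-T^b/2)$ for large $T$.

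*Second case: $\operatorname{dist}(\nu,K)<T^{-2b}$.* For large $T$, the vector $\nu$ is within $T^{-2b}$ of $t\ell$ for some $t\ge1/2$. The facet is not outer and $S$ is open. Hence $S$ contains a fixed ball $B_0$ on which $\ell'\tilde y\le\beta-c_1$ for some $c_1>0$. For $y\in G$ and $\tilde y\in B_0$, convexity, (2.8) and (2.10) give
$$V(y-\mu)-V(\tilde y-\mu)\ge\nabla V(\tilde y-\mu)'(y-\tilde y)\ge T^{q-1}(c_1/2-CT^{-b}).$$
Comparing $G$ with $B_0$, we obtain $\mathbb P_\mu(G\mid S)\le CT^{bn}\exp(-c_1T^{q-1}/4)$ for large $T$.

Both bounds tend to zero, so Lemma 2.9 applies. $\square$

# 3 Inference after selection by the lasso

## 3.1 The setting

Let $Y=\mu+\varepsilon$ as in Section 2.1, and let $W=(w_1,\dots,w_p)$ be a fixed $n\times p$ matrix with nonzero columns in general position. For a fixed $\lambda>0$, the lasso minimizes $\frac12\|y-W\beta\|^2+\lambda\|\beta\|_1$. The minimizer is unique, and the selected columns are linearly independent (Tibshirani, 2013).

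Fix a nonempty model $M$ that is selected with positive probability. Let $P_M$ be the projection on the column space of $W_M$. For $i\in M$, $l\notin M$ and $s\in\{-1,1\}^M$, set
$$\eta_i=W_M(W_M'W_M)^{-1}e_i,\qquad r_l=(I_n-P_M)w_l,\qquad o_s=\lambda W_M(W_M'W_M)^{-1}s,$$
where $e_i$ is the standard basis vector of $\mathbb R^M$ belonging to $i$. The target is $\beta_j^M=\eta_j'\mu$ for some $j\in M$, and all types below refer to this target.

## 3.2 Geometry of the selection event

Up to a Lebesgue null set, the event that the lasso selects $M$ with signs $s$ equals
$$S_{M,s}=\big\{y:\ s_i\eta_i'(y-o_s)>0\text{ for }i\in M,\ \ |r_l'y+w_l'o_s|<\lambda\text{ for }l\notin M\big\}. \tag{3.1}$$
See Lee et al. (2016), or Theorem 3.7 and Lemma 3.14 of Kivaranovic (2017). We consider only those $s$ for which this set is nonempty. Up to a null set, the event that $M$ is selected is the disjoint union $S_M=\bigcup_sS_{M,s}$.

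The following facts can be read off from (3.1).

- The set $S_{M,s}$ is the orthogonal product of two sets. One is a simplicial cone with apex $o_s$ in the column space of $W_M$. The other is a polyhedron $Q_s$ in the orthogonal complement. In particular, $S_{M,s}$ has a facet orthogonal to $\eta_j$.
- The vectors $\eta_i$ and $r_l$ span the column space of $W$. If $W$ has rank $n$, then $Q_s$ is bounded and $S_{M,s}$ contains no line.
- If $W$ has rank $p<n$, then $S_{M,s}$ has the form (2.4), with $u_i=s_i\eta_i$ for $i\in M$ and $u_l=r_l$ for $l\notin M$.
- We have $S_{M,-s}=-S_{M,s}$, so each $\eta_i'y$ is unbounded in both directions on $S_M$. An outer facet of $S_M$ must therefore come from an index $l\notin M$, and there is none if $|M|=n$.

**Lemma 3.1.** *Let $l\notin M$, and choose $s$ with $s_i\eta_i'w_l\le0$ for all $i\in M$. If the lasso selects $M\cup\{l\}$ with signs $(s,+1)$ with positive probability, then $S_M$ has an outer facet. In particular, $S_M$ has an outer facet if $W$ is invertible and $|M|<n$.*

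*Proof.* Take a point in the open polyhedron (3.1) that belongs to $M\cup\{l\}$ and $(s,+1)$. Its lasso residual $e$ satisfies $W_M'e=\lambda s$, $w_l'e=\lambda$, and $|w_k'e|<\lambda$ for all other $k$.

Thus $P_Me=o_s$. The point $e-o_s$ satisfies $r_l'(e-o_s)+w_l'o_s=\lambda$, and it satisfies all other inequalities of $Q_s$ strictly. Since $r_l\ne0$, this equation defines a facet of $S_{M,s}$.

The chosen $s$ minimizes $w_l'o_s=\lambda\sum_is_i\eta_i'w_l$. Hence $r_l'y<\lambda-w_l'o_s$ on all of $S_M$, and the facet is outer. If $W$ is invertible, every set (3.1) is nonempty, which gives the last claim. $\square$

**Lemma 3.2.** *Fix $1<q<2$. For Lebesgue-almost every $W$, the following holds for all $\lambda$, $M$ and $j\in M$.*

*(i) Let $p<n$. Then any $p$ rows of $W$ are linearly independent. For $I\subseteq\{1,\dots,p\}$ and a set $Z$ of $n-p$ coordinates, let $L$ be the span of $\{u_k:k\in I\}$ and let $L_Z=\{g\in L:g_Z=0\}$. If $|I|\le n-p$, then $L_Z=\{0\}$. If $|I|=n-p+1$, then $L_Z$ is a line, and $\eta_j'\chi(g)\ne0$ for its nonzero elements $g$.*

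*(ii) Let $p\ge n>|M|$ and $l\notin M$. Then $\eta_j'\chi(r_l)\ne0$. For $\tilde s\ne s$, the supremum of $r_l'y$ over $S_{M,\tilde s}$ differs from $\lambda-w_l'o_s$.*

*Proof.* Let $W$ have independent standard normal entries, and fix the finitely many indices. For an orthogonal matrix $O$, replacing $W$ by $OW$ preserves the law of $W$ and multiplies each $\eta_i$ and $r_l$ by $O$. Since $q\ne2$, the vector $\chi(g)$ is parallel to $g$ only if all nonzero coordinates of $g$ have the same modulus.

(i) The claim about the rows is immediate. The subspace $L$ is uniformly distributed, which gives the dimension of $L_Z$.

Let $|I|=n-p+1$, so that $p\ge|I|\ge2$. The line $L_Z$ is uniform among the lines in $\{g:g_Z=0\}$. Almost surely, then, $\chi(g)$ is not parallel to $g$. As $\chi(g)$ vanishes on $Z$, it does not lie in $L$. It does not lie in $L^\perp$ either, because $g'\chi(g)>0$.

Given $L$, the law of $\eta_j$ is invariant under separate orthogonal maps of $L$ and of $L^\perp$. If $\eta_j$ has a nonzero component in $L$, a uniform random orthogonal map of $L$ gives $\eta_j'\chi(g)$ a continuous distribution, since $\dim L\ge2$. Otherwise $\eta_j$ is a nonzero element of $L^\perp$, and a uniform random orthogonal map of $L^\perp$ makes $\eta_j'\chi(g)$ nonzero almost surely.

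(ii) After normalization, $(r_l,\eta_j)$ is a uniformly distributed orthonormal pair. Almost surely $\chi(r_l)$ is not parallel to $r_l$, and the first claim follows.

The supremum in the second claim is attained at a vertex $u$ of the closure of $Q_{\tilde s}$. This vertex is determined, within the orthogonal complement of $W_M$, by $n-|M|$ equations $w_k'(u+o_{\tilde s})=\pm\lambda$. Suppose that $w_l'(u+o_s)=\lambda$.

If $l$ is not among these indices $k$, then $u$ does not depend on $w_l$, and the supposed equality confines $w_l$ to a hyperplane. If $l$ is among them, then $w_l'(o_s-o_{\tilde s})\in\{0,2\lambda\}$ with $o_s\ne o_{\tilde s}$. Both events have probability zero. Neither depends on $\lambda$, because $u$, $o_s$ and $o_{\tilde s}$ are proportional to $\lambda$. $\square$

## 3.3 Conditional expected length after the lasso

**Theorem 3.3.** *Let Assumption 2.1 hold, and let the columns of $W$ be in general position.*

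*(i) If $\int^\infty t/v(t)\,dt<\infty$, then $S_{M,s}$ and $S_M$ are of finite type.*

*(ii) If the integral diverges, and $W$ has rank $n$ or $V$ is strongly convex, then $S_{M,s}$ is of infinite type.*

*Proof.* Apply Theorem 2.6 with the first two facts in Section 3.2. $\square$

Normal errors with any nonsingular covariance fall under (ii), so the theorem contains Theorem 3.25 of Kivaranovic (2017). Independent Laplace or logistic errors fall under (ii) when $W$ has rank $n$.

Tails lighter than normal are not enough for finite expected length. Take independent errors with $v(t)=t^2\log^\beta(e+t)$ and $\beta\ge0$. Then $V$ is strongly convex, and $S_{M,s}$ is of finite type exactly when $\beta>1$.

For the remaining two theorems, the errors are independent with density proportional to $e^{-|t|^q/q}$. A known scale parameter can be removed by rescaling $Y$ and $\lambda$. If $p<n$, let $d$ be the index of $S_{M,s}$ from Section 2.4. If $p\ge n$, set $d=1$.

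**Theorem 3.4.** *Fix $q>1$. For almost every $W$, and for all $\lambda$, $M$, $s$ and $j$ as above, $S_{M,s}$ is of infinite type if*
$$q=2\qquad\text{or}\qquad q<2\ \text{ and }\ d(q-1)\le1,$$
*and it is of finite type otherwise. For $p<n$, the index $d$ is either $n-p+1$ or $\infty$. It is $\infty$ if $2p\le n$, and it is $n-p+1$ if $|M|\le2p-n$.*

*Proof.* We first determine $d$ for $p<n$. The dimension statements in Lemma 3.2 (i) do not involve $q$, and they show that $d\ge n-p+1$. Since a finite index is at most $p$, we have $d=\infty$ if $2p\le n$.

Suppose that an admissible $g$ with $g_Z=0$, $|Z|=n-p$, has more than $n-p+1$ nonzero coefficients. Among coefficient vectors with the same support or a smaller one, the equations $g_Z=0$ have a solution space of dimension at least two. Move the coefficients within this space, along a line that misses the origin, until one of them first vanishes. The result is admissible and has fewer nonzero coefficients. Hence $d\in\{n-p+1,\infty\}$.

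If $|M|\le2p-n$, let $I$ consist of $j$ and $n-p$ indices outside $M$. For a nonzero $g\in L_Z$, one of $g$ and $-g$ is admissible. Hence $d=n-p+1$.

We now determine the type. Theorem 3.3 covers $q\ge2$, and it covers $q<2$ when $p\ge n$. For $q<2$ and $p<n$, apply Lemma 2.7. The hypotheses of its part (ii) hold by Lemma 3.2 (i). Indeed, the map in that part is invertible because the $p$ rows of $W$ outside $Z$ are linearly independent. $\square$

The set of exponents with infinite type can thus be disconnected. If $p=n-1$ and $|M|\le n-2$, the exponents $q>1$ in it are those in $(1,3/2]\cup\{2\}$. In particular, the additional hypothesis in Theorem 3.3 (ii) cannot be dropped.

**Theorem 3.5.** *Fix $q>3/2$. For almost every $W$, and for all $\lambda$, $M$ and $j$ as above, $S_M$ is of infinite type if*
$$q<2,\qquad p\ge n,\qquad\text{and }S_M\text{ has an outer facet},$$
*and it is of finite type otherwise.*

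*Proof.* For $q>2$, use Theorem 3.3. For $q<2$ and $p<n$, we have $d\ge2$, so every cell $S_{M,s}$ is of finite type by Theorem 3.4. Using on each cell its own interval shows that $S_M$ is of finite type. If $q<2$ and there is no outer facet, use Lemma 2.8. Two cases remain.

*First case: $q<2$, $p\ge n$, and there is an outer facet.* By Section 3.2 and symmetry, we may assume that it is the facet $r_l'y=\lambda-w_l'o_s$ of $S_{M,s}$. Let $u^*$ be a relative interior point of the corresponding facet of $Q_s$. In (2.9), take
$$z=o_s+u^*,\qquad g=-r_l,\qquad\gamma=\epsilon\sum_{i\in M}s_i\eta_i,$$
where $\epsilon\in(0,1]$ is chosen below. By Lemma 3.2 (ii), $\eta_j'\chi(g)\ne0$. By the same lemma and because the facet is outer, there is a $\Delta>0$ such that $g'h\ge\Delta$ whenever $z+h\in S_M\setminus S_{M,s}$.

Write $\xi_i=s_i\eta_i'h$ and $\tilde h=(I_n-P_M)h$. The cell $S_{M,s}$ corresponds to $\xi_i>0$ for all $i\in M$ and $\tilde h\in Q_s-u^*$. On this cell $g'\tilde h>0$, and the function in (2.9) is at most
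$$\exp\Big(-\tau g'\tilde h-\epsilon\sum_i\xi_i\Big).$$
Integrating (2.9) over $0<\xi_i<1$ and over small $\tilde h$ with $0<g'\tilde h<1/\tau$ shows that the normalizing constant is at least $c/\tau$. Since $Q_s$ is bounded, the integral of $e^{-\tau g'\tilde h}$ over $Q_s-u^*$ is at most $C/\tau$. Hence the conditional density is at most $C\tau$ on this cell. The part of the cell where $\max_i\xi_i>R$ has conditional probability at most $Ce^{-\epsilon R}$.

For the other cells, set $T=\tau^{1/(q-1)}$, so that $\|x_\tau\|\le CT$. Taylor's formula with integral remainder gives
$$D_\tau(h)\ge\frac{q-1}2\,\|h\|^2(\|x_\tau\|+\|h\|)^{q-2}\ge c_0\min\{T^{q-2}\|h\|^2,\ \|h\|^q\},$$
where $c_0$ does not depend on $\epsilon$. Since $q>3/2$, we have $T^{2-q}\le\tau$. Therefore
$$2\|\gamma\|\|h\|-D_\tau(h)\le\|\gamma\|^2\tau/c_0+C.$$
Choose $\epsilon$ so that $\|\gamma\|^2\le c_0\Delta/2$. On the other cells, the conditional density is then at most
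$$C\tau\exp(-\tau\Delta/2-\|\gamma\|\|h\|).$$
Thus the conditional laws are tight and have densities bounded by $C\tau$. Lemma 2.11 with $d=1$ shows that $S_M$ is of infinite type.

*Second case: $q=2$.* This conclusion is due to Ota (2026). We include a short proof for the present setting.

Fix a ball $B_0$ in a cell $S_{M,s}$. For each $i\in M$ and $t\ge0$, the set $S_M$ contains $B_0+ts_iw_i$ and its negative. The target $\theta=\eta_j'\mu$ is a fixed linear combination of the numbers $w_i'\mu$, $i\in M$. Hence there is a unit vector $h$, proportional to some $w_i$, such that $t=h'\mu\ge c|\theta|$. Moreover, one of the balls $\pm B_0+th$ lies in $S_M$.

On that ball, $\|y-\mu\|^2\le\|\mu\|^2-t^2+C(1+\|\mu\|)$. For $\|y\|\le|\theta|^{1/4}$, we have $\|y-\mu\|^2\ge\|\mu\|^2-2|\theta|^{1/4}\|\mu\|$. So if $\|\mu\|\le|\theta|^{3/2}$ and $|\theta|$ exceeds some $T_0$, then
$$\mathbb P_\mu(\|Y\|\le|\theta|^{1/4}\mid S_M)\le C|\theta|^{n/4}\exp(C|\theta|^{7/4}-c\theta^2)\le\alpha.$$

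If instead $\|\mu\|>|\theta|^{3/2}$, Lemma 2.3 shows that $|\theta|^{3/2}\le\|Y\|+\rho(Y)$ with conditional probability at least $1-\alpha$. The interval
$$|\theta|\le\max\big\{T_0,\ \|Y\|^4,\ (\|Y\|+\rho(Y))^{2/3}\big\}$$
is therefore valid. Its conditional expected length is finite, because $\mathbb P_\mu(\rho(Y)>t\mid S_M)\le C/t$. $\square$

For $q>3/2$ and almost every design, Theorems 3.4 and 3.5 give the following types.

| Exponent | Model and signs, $p<n$ | Model and signs, $p\ge n$ | Model, $p<n$ | Model, $p\ge n$ |
|---|---|---|---|---|
| $3/2<q<2$ | finite | infinite | finite | infinite if there is an outer facet, otherwise finite |
| $q=2$ | infinite | infinite | finite | finite |
| $q>2$ | finite | finite | finite | finite |

# 4 Conclusion

For designs of rank $n$ and errors satisfying Assumption 2.1, one integral decides whether finite expected length is attainable given the lasso model and signs. The normal distribution fails the test only logarithmically.

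The contrast between conditioning on the signs and not doing so depends strongly on the error distribution. Consider exponential power errors with $q>3/2$, and suppose that $p<n$ or that the selection event has an outer facet. For almost every design, the contrast then occurs at $q=2$ and at no other exponent.

The intervals constructed here establish finiteness. They are conservative, and we make no claim that they are short in practice. We have not classified conditioning on the model alone for $1\le q\le3/2$. Designs of rank less than $n$ also remain open when (2.2) fails and $V$ is neither strongly convex nor of the form (2.3).

# References

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *The Annals of Statistics* **41**, 802–837.

Ghosh, J. K. (1961). On the relation among shortest confidence intervals of different types. *Calcutta Statistical Association Bulletin* **10**, 147–152.

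Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

Kivaranovic, D. (2017). *Conditional expected length of post-selection confidence intervals.* Master's thesis, University of Vienna.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* **116**, 845–857.

Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. *Electronic Journal of Statistics* **18**. arXiv:2007.12448.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *The Annals of Statistics* **44**, 907–927.

Liu, S., Kanamori, T. and Williams, D. J. (2022). Estimating density models with truncation boundaries using score matching. *Journal of Machine Learning Research* **23**. arXiv:1910.03834.

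Ota, H. (2026). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* **56**, 549–567.

Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. *Scandinavian Journal of Statistics* **44**, 480–499.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics* **7**, 1456–1490.

Yu, S., Drton, M. and Shojaie, A. (2022). Generalized score matching for general domains. *Information and Inference* **11**. arXiv:2009.11428.

# Appendix A Abstract

Under normal errors, conditioning on the model and signs selected by the lasso forces confidence intervals to have infinite expected length. Conditioning on the model alone does not, provided that coverage may exceed the nominal level. We study how these facts depend on a known error distribution, for an arbitrary mean vector and coverage of at least the nominal level.

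Let the error density be proportional to $e^{-V}$, with $V$ convex and growing like $v(\|x\|)$ in all directions. For designs in general position that have rank $n$, finite expected length given model and signs is attainable if and only if $\int^\infty t/v(t)\,dt<\infty$. If $V$ is strongly convex, the rank condition is not needed.

For independent errors with density proportional to $e^{-|t|^q/q}$ and almost every design, we decide the question given model and signs for all $q>1$, and given the model alone for all $q>3/2$. In particular, among exponents $q>3/2$ and with fewer regressors than observations, only $q=2$ makes infinite expected length given model and signs unavoidable.
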